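# An Inverse-Square Law for the Sharpness Weight: Invariant Prediction With the FedASAM Objective on Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—FedASAM measures each client's sharpness at a radius $\phi$ and multiplies it by a weight $\lambda=\beta/(1-\beta)$. To first order, only the product $\lambda\phi$ matters. This paper asks whether the weight can do anything for unseen domains that the radius cannot, and answers the question for two-layer diagonal linear networks. Suppose that the client risks are smooth and strongly convex in the predictor, and that they identify a best invariant predictor with margin $h$. If $\lambda$ exceeds a constant times $h^{-2}$, then for a range of radii every global minimizer of the FedASAM objective is close to that predictor and has exactly zero spurious coefficients. The exponent is optimal. On a two-client family, weights below a constant times $h^{-2}$ fail at every radius, and penalizing the sharpness of the pooled loss fails at every weight and radius. The algorithm itself, with local steps and server momentum, also reaches the invariant predictor approximately. This last result concerns least squares with a common covariance, symmetrically paired clients and strongly varying spurious correlations. It uses exact gradients, a large initialization and weight, and a small step size and radius.**

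***Index Terms*—Federated domain generalization, sharpness-aware minimization, invariant prediction.**

## I. Introduction

A fault detector trained across several factories is often deployed in a factory that contributed no data. Some of its features reflect the fault itself. Others reflect speed, load or sensor placement, and their relation to the label changes from site to site. Federated domain generalization seeks a model that does not depend on features of the second kind.

Li et al. [1] proposed FedASAM for this task. Each client runs sharpness-aware minimization (SAM) [2] with an adjustable weight on the sharpness term, and the server aggregates with momentum. They report gains on unseen working conditions and attribute them to flatness.

This explanation leaves two matters open. Firstly, the weight and the radius are tuned separately, although the update on a quadratic loss depends only on their product. Secondly, a predictor that uses a spurious feature can be perfectly flat. We therefore ask: *can the sharpness weight achieve something on unseen domains that no choice of radius can?*

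It can. The weighted sharpness of a client contains a gradient-norm term of size $\lambda\phi$ and a curvature term of size $\lambda\phi^2$. The first detects disagreement between factories, and the second can mask it. Only a large weight makes the first strong while keeping the second weak.

For two-layer diagonal linear networks, this paper contributes three results.

1) For smooth, strongly convex risks with a unique best invariant predictor, a weight of order $h^{-2}$ and a suitable radius make every global minimizer discard the spurious features exactly. The margin $h$ may be arbitrarily small, and sampling error of order $h$ is tolerated (Theorem 1).
2) On an explicit family, order $h^{-2}$ is necessary at every radius. Ordinary federated SAM, any other fixed weight, and global sharpness therefore lack this guarantee (Theorem 2).
3) For least squares with a common covariance and paired, strongly heterogeneous clients, suitably tuned full-batch FedASAM approaches the invariant predictor from a large initialization. On the pooled loss, the same algorithm approaches the pooled optimum instead (Theorem 3).

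## II. Related Works

### A. Sharpness-Aware Minimization

The weighting $\beta/(1-\beta)$ was introduced for centralized training by Yue et al. [3]. Zhao et al. [4] used the same combination of two gradients to implement a gradient-norm penalty. Wen et al. [5] separated the first- and second-order parts of sharpness and determined which minimizers each notion favors. SAM on diagonal networks was studied in [6]. We use these ideas, but those works concern a single distribution. The point selected here is a saddle of the pooled loss whenever spurious features are present.

### B. Sharpness in Federated Learning and Domain Generalization

Separate client perturbations and one shared perturbation define different objectives [7]. Recent federated methods treat the mismatch between local and global flatness as a defect to be reduced [8], [9]. Song et al. [10] argue for per-domain sharpness, which they show bounds the worst-case risk under shifts of bounded divergence. Their bound does not identify the learned predictor or cover arbitrary shifts of spurious features. To our knowledge, Theorems 1 and 2 give the first exact removal guarantee for such features under a sharpness objective, together with a matching lower bound on the weight.

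### C. Invariant Prediction

Invariance across environments underlies [11] and [12]. The closest explicit methods are CoCo [13], which penalizes $\|p\odot\nabla R_i(p)\|$, and EILLS [14], which penalizes risk gradients on the support of $p$. Our notion of invariance comes from these works. The new point is that FedASAM enforces it without an added penalty. Deciding whether a nontrivial invariant predictor exists is NP-hard [15], so algorithmic guarantees need further structure.

The closest result on implicit invariance learning is that of Xu et al. [16], for large-step SGD in matrix sensing. It requires near-isometric measurements, nearly orthogonal invariant and spurious signals, and a spurious spread that exceeds its mean by a large factor. Theorem 3 concerns a different model and uses exact gradients. It allows any positive definite covariance and a spread smaller than the mean.

## III. Proposed Analysis

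### A. Preliminaries

*Definition 1:* There are $K$ factories, and $\operatorname{avg}_i$ denotes the average over them. Factory $i$ has a population risk $R_i$ and a training risk $\hat R_i$ on predictors $p\in\mathbb R^d$. Put $R=\operatorname{avg}_iR_i$. The network has parameters $\theta=(u,v)\in\mathbb R^{2d}$ and predictor $p(\theta)=u\odot v$. Its losses are $f_i(\theta)=\hat R_i(p(\theta))$ and $F=\operatorname{avg}_if_i$. With $\lambda=\beta/(1-\beta)$, the FedASAM objective [1, Eq. (5)] is

$$\Phi=F+\lambda\operatorname{avg}_i\tilde f_i,\qquad \tilde f_i(\theta)=\max_{\|\delta\|\le\phi}f_i(\theta+\delta)-f_i(\theta).\tag{1}$$

Write $\theta_j=(u_j,v_j)$ and $\omega_j=\|\theta_j\|^2\ge2|p_j|$. Let $J$ swap the two entries of each block, and define $D:\mathbb R^d\to\mathbb R^{2d}$ by $(Dw)_j=w_jJ\theta_j$. With $g_i=\nabla\hat R_i(p)$ and $\bar g=\operatorname{avg}_ig_i$,

$$\nabla f_i=Dg_i,\qquad H_i:=\nabla^2f_i=D\,\nabla^2\hat R_i\,D^\top+g_i\odot J,\tag{2}$$

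where $g_i\odot J$ acts on block $j$ as $g_{ij}J$. Jensen's inequality gives

$$P(\theta):=\operatorname{avg}_i\|\nabla f_i(\theta)\|\ge\Big(\sum_j\omega_j\bar g_j^2\Big)^{1/2}.\tag{3}$$

### B. Problem Formulation

*Definition 2:* A predictor $p$ is *invariant* if $p_j\,\partial_jR_i(p)=0$ for all $i,j$. Equivalently, it is a zero of

$$\Psi(p)=\operatorname{avg}_i\Big(\sum_j|p_j|\,(\partial_jR_i(p))^2\Big)^{1/2}.$$

For convex risks, this says that $p$ is optimal in every factory among predictors that use the same features. The target $p^*$ is the invariant predictor of least pooled risk. The *spurious features* are

$$B=\{j:\partial_jR(p^*)\ne0\}.$$

They are unused by $p^*$, but each would lower the pooled risk.

In the linear model of [14], under its identification condition (1.6), $p^*$ is the true coefficient vector. Indeed, that condition prevents invariant predictors from using pooled spurious variables, and the true vector minimizes $R$ among predictors that avoid them.

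### C. FedASAM Algorithm

*1) Client Side:* In round $t$, each client starts from $\theta^t$ and takes $E$ full-batch steps

$$\theta\leftarrow\theta-\eta_l\big[(1-\lambda)\nabla f_i(\theta)+\lambda\nabla f_i(\theta+\phi\xi_i)\big].\tag{4}$$

Here $\xi_i=\nabla f_i/\|\nabla f_i\|$. If the gradient vanishes, $\xi_i$ is any vector of norm at most one. We call such $\xi_i$ *admissible*.

*2) Server Side:* Let $\theta^t_{i,E}$ be the last local iterate and $\Delta^t=\operatorname{avg}_i(\theta^t-\theta_{i,E}^t)$. With $m^0=0$ and $\gamma\in[0,1)$,

$$m^{t+1}=\gamma m^t+(1-\gamma)\Delta^t,\qquad\theta^{t+1}=\theta^t-\eta_gm^{t+1}.\tag{5}$$

### D. Theoretical Analysis

*Assumption 1 (Regularity):* All $R_i$ and $\hat R_i$ are $C^2$, with Hessians between $\mu I$ and $LI$, where $\mu>0$.

*Assumption 2 (Identifiability):* The invariant predictor $p^*$ of least pooled risk is unique.

*Assumption 3 (Sampling Error):* $\|\nabla\hat R_i(p)-\nabla R_i(p)\|\le\phi(1+\|p\|)$ for all $i$ and $p$.

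Let $M$ bound $\|p^*\|$ and all $\|\nabla R_i(p^*)\|$. Fix $\varepsilon\in(0,1]$ such that $|p_j^*|\ge2\varepsilon$ on $S^*=\operatorname{supp}p^*$ and $|\partial_jR(p^*)|\ge2L\varepsilon$ on $B$. Define the *margin*

$$h=\min\Big\{1,\ \inf\big\{\Psi(p):\|p-p^*\|\ge\varepsilon,\ R(p)\le R(p^*)+\varepsilon\big\}\Big\}.\tag{6}$$

It measures how visibly the factories disagree about the competitors of $p^*$. Each support carries at most one invariant predictor, so Assumption 2 and compactness give $h>0$ for all small $\varepsilon$. We fix such an $\varepsilon$.

**Theorem 1:** Under Assumptions 1–3, there are $c_0,C_0,C>0$, depending only on $d,\mu,L,M,\varepsilon$, with the following property. If

$$\lambda\phi\ge C_0/h\qquad\text{and}\qquad\lambda\phi^2\le c_0,\tag{7}$$

then $\Phi$ has a global minimizer, and every global minimizer satisfies

$$u_j=v_j=0\quad(j\in B),\qquad\|p(\theta)-p^*\|\le C\phi^{2/3}.$$

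If every feature lies in $S^*\cup B$, the error is at most $C\phi$.

A radius satisfying (7) exists exactly when $\lambda\ge C_0^2/(c_0h^2)$. Because the spurious coefficients vanish, predictions are unaffected by any change in those features, however large. The proof is in Appendix A.

For least squares with sub-Gaussian data, standard covariance concentration [17] gives Assumption 3 with probability $0.99$ from $O((d+\log K)/\phi^2)$ samples per client. Taking $\phi=c_0h/C_0$ and the smallest permitted weight, $O((d+\log K)/h^2)$ samples suffice.

For the converse, let $x_1,x_2$ be independent and centered, with variances $1$ and $1/100$. Two factories have labels $y=x_1+(1\pm\tau)x_2$, where $0<\tau\le1$. We train on their population risks

$$R_\pm(p)=\tfrac12(p_1-1)^2+\tfrac1{200}(p_2-1\mp\tau)^2.\tag{8}$$

**Theorem 2:** The family (8) satisfies Assumptions 1–3 with $p^*=(1,0)$, with $\mu,L,M,\varepsilon$ independent of $\tau$, and with $h=\Theta(\tau)$.

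(a) If $0\le\lambda\le\tau^{-2}$, then for every $\phi>0$, every global minimizer of $\Phi$ has $\|p-p^*\|\ge1/2$.

(b) For every $\lambda\ge0$ and $\phi>0$, the same bound holds for every global minimizer of the global-sharpness objective $F(\theta)+\lambda[\max_{\|\delta\|\le\phi}F(\theta+\delta)-F(\theta)]$.

Together, Theorems 1 and 2 show that the worst-case weight needed for recovery is $\lambda=\Theta(h^{-2})$, or $1-\beta=\Theta(h^2)$. The proof is in Appendix B.

We next turn from the objective to the iterates.

*Assumption 4 (Paired Least Squares):* We have $\hat R_i=R_i$ and $\nabla R_i(p)=\Sigma(p-p^*)-a_i$, with a common $\Sigma\succeq\mu I$. The features split into sets $S$ and $V$, with $p^*$ supported on $S$ and every $a_i$ supported on $V$. The clients form pairs with $a_i=\bar a\pm b^k$, where $b_j^k\ne0$ on $V$ and

$$\kappa:=\max_{k,\,j\in V}|\bar a_j|/|b_j^k|<\sqrt2.$$

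We set $\kappa=0$ if $V$ is empty.

Here $a_i=\mathbb E_i[x(y-p^*\cdot x)]$, and $p^*$ is again the best invariant predictor. Two clients are automatically paired. For them, the condition holds if each pair of residual correlations has opposite signs, or has a smaller-to-larger ratio below $3-2\sqrt2$.

**Theorem 3:** Under Assumption 4, fix $E$, $\gamma$, $\eta_g$ and

$$r>\frac{\kappa\sqrt{2\|\bar a\|_1/\mu}}{1-\kappa^2/2}.\tag{9}$$

Run (4)–(5) with $\lambda\phi=r$ from $u=\alpha\mathbf 1$, $v=0$. For every sufficiently large $\alpha$, there is $T_0=O(\alpha)$ such that, for every $T\ge T_0$ and all sufficiently small $\eta_l$ and $\phi$,

$$\|p(\theta^t)-p^*\|\le C'(\sqrt{\eta_l}+\phi)\quad\text{whenever }T_0\le\eta_g\eta_lEt\le T.$$

The constant $C'$ is independent of $\eta_l$ and $\phi$. If every client instead trains on $F$, the same statement holds for any $r>0$, with $\arg\min R$ in place of $p^*$.

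The proof, in Appendix C, shows that the limiting flow reaches $p^*$ exactly in finite time.

## IV. Case Study

The following consequences are analytical; no experiments were run.

### A. Sharpness Quantification

In [1], generalization is assessed through the top eigenvalue and the trace of the Hessian. Both can favor the wrong predictor. Take

$$\Sigma=\begin{pmatrix}1&1/2\\1/2&1/3\end{pmatrix},\quad p^*=(1,0),\quad a_1=(0,0),\quad a_2=(0,1/6).$$

Theorems 1 and 3 apply, with $\kappa=1$. The pooled optimum is $(1/2,1)$. At its parameterization with $u=v$, the pooled Hessian is positive semidefinite with trace $5/3$. At every parameterization of $p^*$, (2) shows that the trace and top eigenvalue are at least $2$.

The selected predictor is therefore sharper by both measures. Nevertheless, in an unseen factory with the same $\Sigma$ and $a=(0,-1/6)$, its risk is lower by $5/24$.

### B. Factories That Mix Working Conditions

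The clients in [1] each hold a mixture of working conditions. Model this by replacing $R_i$ with $(1-\tau)R+\tau R_i$, and call the resulting violation $\Psi_\tau$. The pooled risk is unchanged. The triangle and Jensen inequalities give $\tau\Psi\le2\Psi_\tau$, so the new margin is at least $\tau h/2$.

A weight of order $\tau^{-2}$ therefore suffices. The family (8) has this form, so that order is also necessary in the worst case. More thorough mixing calls for a larger weight.

## V. Conclusion

On diagonal linear networks with smooth, strongly convex risks, the sharpness weight cannot be replaced by the radius. A weight of order $h^{-2}$ lets the FedASAM objective select the best invariant predictor, and no smaller order works in general. The effect requires measuring sharpness separately at each client. Under Assumption 4, the suitably tuned algorithm finds this predictor approximately. Deep nonlinear networks, mini-batch noise and the iterates under weak heterogeneity are not covered.

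## Appendix A: Proof of Theorem 1

Constants $c,C>0$ may change between lines. They depend only on $d,\mu,L,M,\varepsilon$, and not on $c_0\le1\le C_0$. By (7), $\phi\le c_0h/C_0$ and $\lambda\ge C_0^2/c_0$. We may thus take $\phi$ and $\lambda\phi^2$ as small, and $\lambda$ and $\lambda\phi$ as large, as needed. Write $\hat R=\operatorname{avg}_i\hat R_i$.

*Step 1 (Comparison with $p^*$).* Perturb one parameter by $\pm\phi$ and average the two losses. Strong convexity gives

$$\tilde f_i(\theta)\ge\tfrac12\mu\phi^2\|\theta\|_\infty^2.\tag{10}$$

Hence the continuous function $\Phi$ is coercive. Let $\theta$ be a minimizer and $p=p(\theta)$.

Let $\theta^*$ represent $p^*$ with $|u_j|=|v_j|$. Invariance and Assumption 3 give $\|\nabla f_i(\theta^*)\|\le C\phi$. The Hessians (2) are bounded on bounded sets, so $\tilde f_i(\theta^*)\le C\phi^2$. Therefore

$$F(\theta)-F(\theta^*)+\lambda\operatorname{avg}_i\tilde f_i(\theta)\le C\lambda\phi^2.\tag{11}$$

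Strong convexity now yields $\|p\|,\|g_i\|\le C$.

Since $p(\theta+\delta)=p+D^\top\delta+p(\delta)$, convexity gives $\tilde f_i(\theta)\ge\phi\|\nabla f_i(\theta)\|-C\phi^2$. With $P=P(\theta)$, it follows that

$$F(\theta)-F(\theta^*)+\lambda\phi P\le C\lambda\phi^2.\tag{12}$$

*Step 2 (Localization).* As $F(\theta^*)-F(\theta)\le C$, (12) gives $P\le Ch/C_0\le1$. By Assumption 3 and (11),

$$\Psi(p)\le P+C\phi<h,\qquad R(p)-R(p^*)\le C\lambda\phi^2+C\phi\le\varepsilon.$$

By (6), the error $w=p-p^*$ has norm less than $\varepsilon$. Thus $\omega_j\ge2\varepsilon$ on $S^*$ and $|\bar g_j|\ge L\varepsilon/2$ on $B$. From (3),

$$\|\theta_B\|+\|\bar g_{S^*}\|\le CP.\tag{13}$$

The vector $\nabla R(p^*)$ is supported on $B$, where $p^*$ vanishes. Hence

$$F(\theta)-F(\theta^*)\ge-C\|\theta_B\|^2-C\phi\|w\|+\tfrac\mu2\|w\|^2\ge-CP^2-C\phi^2.$$

Insert this in (12). Since $P\le1$ and $\lambda\phi$ is large, we obtain $P\le C\phi$. Then (11) gives $\operatorname{avg}_i\tilde f_i(\theta)\le C\phi^2$, and (10) gives $\|\theta\|\le C$.

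*Step 3 (Exact zeros).* Suppose that $\ell=\|\theta_j\|>0$ for some $j\in B$. By (13), $\ell\le C\phi$. Let $\theta^\circ$ be $\theta$ with block $j$ set to zero, and put

$$G_i(\delta)=\partial_j\hat R_i(p(\theta^\circ+\delta)).$$

For $\|\delta\|\le\phi$ we have $|G_i(\delta)-G_i(0)|\le C\phi$. The predictors at $\theta+\delta$ and $\theta^\circ+\delta$ differ only in coordinate $j$, by $p_j+\langle J\theta_j,\delta_j\rangle$. Apply convexity to this difference, and use $f_i(\theta)-f_i(\theta^\circ)\le G_i(0)p_j+Lp_j^2/2$. This gives

$$f_i(\theta+\delta)-f_i(\theta)\ge f_i(\theta^\circ+\delta)-f_i(\theta^\circ)+G_i(\delta)\langle J\theta_j,\delta_j\rangle-C\phi\ell^2.\tag{14}$$

Let $\delta$ attain $\tilde f_i(\theta^\circ)$. Negating $\delta_j$ leaves $p(\theta^\circ+\delta)$ unchanged. Choosing its sign suitably in (14), we find for every client that

$$\tilde f_i(\theta)\ge\tilde f_i(\theta^\circ)-C\phi\ell^2.\tag{15}$$

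We improve this bound for a fixed fraction of the clients. We know that $\operatorname{avg}_i|G_i(0)|\ge c$, that $|G_i(0)|\le C$, and that $P(\theta^\circ)\le C\phi$. By Markov's inequality, a fraction at least $c$ of the clients satisfy both

$$|G_i(0)|\ge c\qquad\text{and}\qquad\|\nabla f_i(\theta^\circ)\|\le C\phi.$$

Fix such a client. Let $\nu$ be the unit vector $\operatorname{sign}(G_i(0))J\theta_j/\ell$ in block $j$, and choose the maximizer $\delta$ with $\langle\delta,\nu\rangle\ge0$.

We claim that for $0<k\le\phi/2$ there is $\delta'$ with

$$\|\delta'\|\le\phi,\quad\langle\delta',\nu\rangle\ge k,\quad f_i(\theta^\circ+\delta')\ge f_i(\theta^\circ+\delta)-Ck^2.$$

If $\langle\delta,\nu\rangle\ge k$, take $\delta'=\delta$. Otherwise take $\delta'=(1-3k^2/\phi^2)\delta+k\nu$. Then $\langle\delta',\nu\rangle\ge k$ and $\|\delta'\|^2\le(\phi^2-3k^2)+2k^2+k^2=\phi^2$.

By optimality, $\nabla f_i(\theta^\circ+\delta)$ is a nonnegative multiple of $\delta$, and its norm is at most $C\phi$. Its inner product with $\delta'-\delta$ is therefore at least $-Ck^2$. Since $\|\delta'-\delta\|\le3k$, Taylor's theorem proves the claim.

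Using $\delta'$ in (14) gives

$$\tilde f_i(\theta)\ge\tilde f_i(\theta^\circ)+c\ell k-Ck^2-C\phi\ell^2.$$

Take $k$ to be a small constant multiple of $\ell$, which is allowed because $\ell\le C\phi$. Average over all clients, using (15) for the remaining ones. For small $\phi$, the average sharpness at $\theta$ exceeds that at $\theta^\circ$ by at least $c\ell^2$.

Also $F(\theta)\ge F(\theta^\circ)-C\ell^2$. Thus $\Phi(\theta)-\Phi(\theta^\circ)\ge(c\lambda-C)\ell^2>0$, a contradiction.

*Step 4 (Error bound).* Now $w_B=0$, so $\langle\nabla R(p^*),w\rangle=0$. Let $N$ be the complement of $S^*\cup B$. Strong convexity, (13), (3) and Cauchy–Schwarz give

$$\mu\|w\|^2\le\langle\bar g-\nabla\hat R(p^*),w\rangle\le C\phi\|w\|+P\|w_N\|_1^{1/2}.$$

Since $P\le C\phi$ and $\|w\|\le1$, both error bounds follow. ∎

## Appendix B: Proof of Theorem 2

*Step 1 (The margin).* The invariant predictors are $(0,0)$ and $(1,0)$, and the second has lower risk. Take $\mu=1/100$, $L=M=1$ and $\varepsilon=1/200$.

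Every $p$ in the set in (6) has $p_1\ge1/2$, and either $|p_1-1|\ge\varepsilon/2$ or $|p_2|\ge\varepsilon/2$. Moreover,

$$\Psi(p)\ge\max\{|p_1|^{1/2}|p_1-1|,\ \tau|p_2|^{1/2}/100\}.$$

Hence $h\ge c\tau$. Conversely, $h\le\Psi(1,1)=\tau/100$.

*Step 2 (Growth in the first block).* Let $\theta$ minimize $\Phi$. If $p_1<1/2$, there is nothing to prove. Otherwise $\|\theta_1\|\ge1$. For $z\in\mathbb R^2$ write $\pi(z)=z_1z_2$, and set

$$A(\rho)=\max_{\|\delta\|\le\rho}|\pi(\theta_1+\delta)-1|.$$

For nonnegative radii with $\rho^2=\rho_1^2+\rho_2^2$, we claim that

$$A(\rho)-A(\rho_1)\ge\tfrac12\max\{\rho_2^2,\ \rho-\rho_1\}.\tag{16}$$

Let $\delta$ attain $A(\rho_1)=\sigma(\pi(\theta_1+\delta)-1)$, where $\sigma=\pm1$. Choose orthonormal coordinates in which $\sigma\pi(z)=(z_1^2-z_2^2)/2$ and the first coordinate of $\theta_1$ is nonnegative.

Replacing $\delta_1$ by $(\delta_1^2+\rho_2^2)^{1/2}$ raises $\sigma\pi$ by at least $\rho_2^2/2$. Alternatively, moving a distance $k=\rho-\rho_1$ along the gradient raises it by at least

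$$k(1-\rho_1)-k^2/2=k-\rho_2^2/2.$$

Any direction may be used if the gradient vanishes. Both moves stay in the ball of radius $\rho$. The first bound and the average of the two bounds give (16).

In particular $A(\rho)\ge\rho/2$. Factoring a difference of squares, we obtain

$$A(\rho)^2-A(\rho_1)^2\ge\tfrac14\max\{\rho_2^2,\rho_2^4\}.\tag{17}$$

*Step 3 (Switching on the spurious feature).* Let $\theta'$ be $\theta$ with its second block replaced by $(1,1)$. Consider a perturbation of norm at most $\phi$ whose second block has norm $\rho_2$. Its first block has norm at most $\rho_1=(\phi^2-\rho_2^2)^{1/2}$.

The second coefficient changes by at most $Z=\sqrt2\rho_2+\rho_2^2/2$. By (17),

$$Z^2\le4\rho_2^2+\rho_2^4/2\le18\,[A(\phi)^2-A(\rho_1)^2].$$

The second term of either client's loss therefore rises by at most

$$\frac{Z^2+2\tau Z}{200}\le\frac{5Z^2+\tau^2/4}{200}\le\frac{A(\phi)^2-A(\rho_1)^2}{2}+\frac{\tau^2}{800}.$$

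The first term rises by at most $[A(\rho_1)^2-A(0)^2]/2$. Hence

$$\tilde f_\pm(\theta')\le\frac{A(\phi)^2-A(0)^2}2+\frac{\tau^2}{800}\le\tilde f_\pm(\theta)+\frac{\tau^2}{800}.$$

Since $F(\theta)-F(\theta')=(p_2-1)^2/200$, minimality forces $|p_2-1|\le\tau\sqrt\lambda/2$. This proves (a).

Up to a constant, $F$ is the client loss with $\tau=0$. For global sharpness, the same argument therefore gives $p_1<1/2$ or $p_2=1$. This proves (b). ∎

## Appendix C: Proof of Theorem 3

*Step 1 (The limiting flow).* Let $\mathcal M_i(\theta)$ be the set of vectors $\nabla f_i+rH_i\xi_i$ with $\xi_i$ admissible. Consider

$$\dot\theta=-\zeta,\qquad\zeta\in\operatorname{avg}_i\mathcal M_i(\theta).\tag{18}$$

The right side is upper semicontinuous with nonempty compact convex values, so local solutions exist [18, Ch. 2].

The inequality $\|\nabla f_i(\theta')\|\ge\langle\xi_i,\nabla f_i(\theta')\rangle$ is an equality at $\theta'=\theta$. Expand its right side around $\theta$, exchange the two points, and add. On bounded sets this gives

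$$\langle\zeta_i-\zeta_i',\theta-\theta'\rangle\ge-C'\|\theta-\theta'\|^2\tag{19}$$

for $\zeta_i\in\mathcal M_i(\theta)$ and $\zeta'_i\in\mathcal M_i(\theta')$. By Grönwall's inequality, forward solutions are unique.

Put $N_i=\|\nabla f_i\|$. At almost every time, $\dot N_i=\langle H_i\xi_i,\dot\theta\rangle$. When $N_i=0$, this holds because differentiability of $N_i$ forces $H_i\dot\theta=0$. Therefore

$$\frac{d}{ds}(F+rP)=-\|\zeta\|^2.\tag{20}$$

Let $q_j=u_j^2-v_j^2$, so that $\omega_j^2=q_j^2+4p_j^2$. The vector $(u_j,-v_j)$ is orthogonal to $J\theta_j$, so (2) gives

$$\dot q_j=-2rq_j\operatorname{avg}_i\big(g_{ij}^2/N_i\big),\tag{21}$$

where terms with $N_i=0$ are zero.

In Steps 1–4, constants $c,C$ depend on the problem and on $r$, but not on $\alpha\ge1$. Initially $F+rP-\min R\le C\alpha$ and $q_j=\alpha^2$. Thus (20) and (21) imply

$$\|p\|,\|g_i\|\le C\sqrt\alpha,\qquad P\le C\alpha,\qquad\omega_j\le C\alpha^2.\tag{22}$$

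In particular, the solution exists for all time. Let $T_0$ be the first time at which $P=0$ or $q_j=\alpha^2/2$ for some $j\in S$. Steps 2 and 3 concern times before $T_0$.

*Step 2 (The shared features).* Put $X=D\bar g$, $\bar\xi=\operatorname{avg}_i\xi_i$ and $Y=D^\top\bar\xi$. By (2),

$$\langle\zeta,\bar\xi\rangle=\bar g\cdot Y+rY^\top\Sigma Y+r\operatorname{avg}_i\langle(g_i\odot J)\xi_i,\bar\xi\rangle.$$

With (22) and $\|\bar\xi\|\le1$, this yields

$$\|Y\|^2\le C(\|\zeta\|+\alpha).\tag{23}$$

On $S$, all $g_i$ agree. If $X_S\ne0$, then all $N_i>0$, and $Y_j=\rho\,\omega_j\bar g_j$ for $j\in S$, where $\rho=\operatorname{avg}_iN_i^{-1}\ge1/P$. Using $\omega_j\ge q_j\ge\alpha^2/2$ and (21), we get

$$\|X_S\|\le\frac{\sqrt2\,P\|Y\|}{\alpha},\qquad-\frac d{ds}q_j^2\le4rP\|Y\|^2\quad(j\in S).\tag{24}$$

Both bounds also hold when $X_S=0$, because then $\bar g_S=0$.

*Step 3 (The speed is bounded below).* We show that $\|\zeta\|\ge c$ for large $\alpha$. We may assume $\|\zeta\|\le1$. Then (23) and (24) give

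$$\|X_S\|\le C\alpha^{-1/2}P.\tag{25}$$

If $\theta_V=0$, then $P=\|X_S\|>0$, which contradicts (25). So $\theta_V\ne0$.

We test $\zeta$ against a direction that rescales $\theta_V$ and keeps $\bar g_S$ fixed to first order. Put $k=-2\Sigma_{SS}^{-1}\Sigma_{SV}p_V$ and define

$$z_V=\theta_V,\qquad z_j=(k_j/\omega_j)J\theta_j\quad(j\in S).$$

We have $\|z_S\|\le C\|p_V\|/\alpha$. By (22) and $\|p_V\|\le\|\theta_V\|^2$, it follows that $\|z_S\|\le1$ and $\|z\|\le2\|\theta_V\|$ for large $\alpha$.

Let $W=\Sigma_{VS}\Sigma_{SS}^{-1}$ and $\Sigma'=\Sigma_{VV}-W\Sigma_{SV}\succeq\mu I$. Then

$$\Sigma D^\top z=(0,\,2\Sigma'p_V),\qquad\Sigma'p_V=\bar g_V+\bar a_V-W\bar g_S.$$

Also $\|\bar g_S\|\le C\|X_S\|/\alpha$ and $\|D\|\le C\alpha$. Substitution into (2) gives

$$\|H_iz-(\nabla f_i+2X+2D\bar a)\|\le C\|X_S\|.\tag{26}$$

Consider one pair of clients, with gradients $X\mp Db$. Put $Q=(N_++N_-)/2\ge\|Db\|$ and $\xi=(\xi_++\xi_-)/2$. Since $X=(N_+\xi_++N_-\xi_-)/2$,

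$$\langle X,\xi\rangle=\tfrac12Q\,(1+\langle\xi_+,\xi_-\rangle)\ge Q\|\xi\|^2.$$

Assumption 4 gives $\|D\bar a\|\le\kappa\|Db\|\le\kappa Q$. Hence

$$Q+2\langle X+D\bar a,\xi\rangle\ge Q(1+2\|\xi\|^2-2\kappa\|\xi\|)\ge(1-\kappa^2/2)Q.$$

Average over pairs and use (25) and (26):

$$\operatorname{avg}_i\langle H_iz,\xi_i\rangle\ge(1-\kappa^2/2-C\alpha^{-1/2})P.\tag{27}$$

The loss term satisfies

$$\langle X,z\rangle=2p_V\cdot(\Sigma'p_V-\bar a_V)\ge-\sum_{j\in V}2|p_j|\,(|\bar a_j|-\mu|p_j|).$$

A summand is positive only if $|p_j|<|\bar a_j|/\mu$. In that case it is at most $\sqrt{\omega_j}\,|\bar a_j|\sqrt{2|\bar a_j|/\mu}$. By Cauchy–Schwarz and $\|D\bar a\|\le\kappa P$,

$$\langle X,z\rangle\ge-\kappa\sqrt{2\|\bar a\|_1/\mu}\;P.$$

Together with (27) and (9), this gives $\langle\zeta,z\rangle\ge cP$ for large $\alpha$. Finally,

$$P\ge\operatorname{avg}_k\|Db^k\|\ge c\|\theta_V\|.\tag{28}$$

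Since $\|z\|\le2\|\theta_V\|$, we conclude that $\|\zeta\|\ge c$.

*Step 4 (Arrival in finite time).* By (20) and Step 3, $T_0\le C\alpha$ and $\int_0^{T_0}\|\zeta\|\,ds\le C\alpha$. Integrating (24) with (22) and (23) gives

$$q_j(T_0)^2\ge\alpha^4-C\alpha^3>\alpha^4/4\qquad(j\in S).$$

Hence $P=0$ at time $T_0$. Inequality (28) holds at every point, so $\theta_V=0$. Also $\bar g_S=0$, and therefore $p=p^*$. At this point $\zeta=0$ is allowed in (18), so by uniqueness the flow stays there.

*Step 5 (Discretization).* Fix $\alpha$ and $T$. On bounded sets, the direction in (4) is within $C'\lambda\phi^2=C'r\phi$ of an element of $\mathcal M_i$.

As in [1, Eq. (9)], put $\vartheta^t=\theta^t-\eta_g\gamma m^t/(1-\gamma)$. Then $\vartheta^{t+1}-\vartheta^t=-\eta_g\Delta^t$. Interpolate linearly, placing $\vartheta^t$ at time $s=\eta_g\eta_lEt$. The velocity of $\vartheta$ is minus the average of that round's local directions.

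As long as $\|\vartheta(s)-\theta(s)\|\le1$ and $\eta_l$ is small, induction over rounds gives $\|m^t\|\le C'\eta_l$. It also places all local iterates of the current round within $C'\eta_l$ of $\vartheta(s)$. Applying (19) to each local iterate and $\theta(s)$ yields

$$\frac d{ds}\|\vartheta-\theta\|^2\le C'\|\vartheta-\theta\|^2+C'(\eta_l+\phi^2).$$

Grönwall's inequality bounds the distance by $C'(\sqrt{\eta_l}+\phi)$. For small $\eta_l$ and $\phi$ this is below one, so the bound holds on all of $[0,T]$. Since $p(\cdot)$ is locally Lipschitz, the first claim follows.

For training on $F$, apply the result with $V=\emptyset$, all $a_i=0$, and target $\arg\min R$. ∎
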